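# Simulating Massively Parallel Computation with Transformers via Grid Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

How much machinery does a transformer need in order to run a parallel algorithm? Sanford et al. (2024) proved that an $R$-round massively parallel computation (MPC) protocol with local memory $O(n^\delta)$ can be simulated by a single-headed transformer of depth $O(R)$ and embedding dimension $O(n^{\delta'})$, for any $\delta'>\delta$. Their proof computes an itinerary for every message and then invokes an earlier routing theorem based on sparse averaging and hashing. We give a short, self-contained proof of the full statement. The machines are placed on a grid of constant dimension, and each attention layer lets a machine see one grid line. Messages are delivered by alternately spreading them evenly and correcting one coordinate of their location. The analysis of the routing rests on one averaging inequality, and the attention matrices do not depend on the input.

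## 1 Introduction

Transformers alternate between computation within tokens and communication among tokens. The MPC model [KSV10] has the same structure, with machines in place of tokens. Sanford, Hsu, and Telgarsky [SHT24] turned this resemblance into a simulation theorem, in which machines of local memory $s$ require embedding dimension roughly $s^4$. Sanford et al. [SFH+24] lowered the dimension to $s\,n^{\epsilon}$, for any constant $\epsilon>0$, at a constant-factor cost in depth. This is their main theorem (Theorem 1, stated formally as Theorem 8). Their logarithmic-depth transformers for graph reasoning tasks are derived from it.

Why is the simulation difficult? In one round, a machine may hear from $s$ senders, each of which holds $s$ words. Reading all of these senders in full would take $s^2$ words, and the set of senders changes with the input. The known proof deals with these two problems separately. It reduces the number of senders by a distributed scheduling protocol, and then builds an attention head that can handle an arbitrary sparse communication pattern.

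We avoid both problems by fixing the communication pattern in advance. Our contributions are the following.

1. We give a **complete and elementary proof** of the simulation theorem of [SFH+24], with the same bounds on depth, heads, embedding dimension, pause tokens, and precision. The proof, in Appendix B, uses no outside results.
2. We replace the scheduling protocol with **two local rules** on a grid. No packet's route is computed in advance, and no counts are exchanged.
3. We find that **input-independent attention suffices**. The whole simulation uses a constant number of distinct attention matrices, with query and key matrices of rank three.

## 2 Related work

**Transformers and parallel computation.** The closest work is [SFH+24], whose theorem we reprove. We keep their plan of moving each packet into smaller and smaller blocks of machines around its destination. From [SHT24] we keep the identification of machines with tokens and of local computation with MLPs. The proof in [SFH+24] has two main parts: their Proposition 24, which limits the number of communication partners of a machine, and Lemma 3.2 of [SHT24], which routes messages by sparse averaging and multiple hashing. Liu et al. [LYS+25] extend the simulation to nearest-neighbor attention with polynomially many heads, again using that proposition and the encoding from that lemma. We know of no other proof of the theorem at full strength.

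**Fixed communication patterns.** Back de Luca et al. [BGY+24] simulate MPC with attention that depends only on position. They split messages across a Beneš network, using $2s$ heads and logarithmically many layers per round. Their scheme only doubles the memory of a machine, whereas we spend a factor $n^\epsilon$ in width to obtain one head and constantly many layers per round. Schneider and Werthmann [SW25] make distributed protocols input-oblivious through sorting, with polylogarithmic overhead. Attention along the lines of a grid is known as axial attention [HKWS19]. Selecting tokens by a sharp positional score and keeping their data in disjoint slots are standard devices, and we claim no novelty for Lemma 4.

**Routing and load balancing.** The ideas in our routing scheme are classical. Spreading packets before delivering them goes back to Valiant and Brebner [VB81]. Bader, Helman, and JáJá [BHJ96] give a deterministic version for fully connected processors with large loads, in which packets are dealt out by destination. Balancing a load one coordinate at a time is the dimension-exchange method [Cyb89, HLM+90]. Classifying packets by the block of their destination, dispersing each class, and recursing is also the outline of deterministic expander routing [CHS24]. Our contribution is a combination of these ideas that one attention head can execute directly.

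## 3 Fixed-pattern simulation of MPC protocols

We use the models of [SFH+24], which are recalled in Appendix A. In particular, MLPs compute arbitrary functions of an embedding and its position, and numbers have $O(\log n)$ bits.

**Theorem 1** (Simplified version of Theorem 2). *Fix $0<\delta<\delta'<1$. One attention head per layer, depth $O(R)$, and embedding dimension $O(n^{\delta'})$ suffice to simulate every deterministic $R$-round MPC protocol with local memory $O(n^\delta)$.*

### 3.1 Routing on a grid

Write the index of each of the $q$ machines with $h$ digits in base $b\approx q^{1/h}$, where $h$ is a large constant. A *line* consists of $b$ machines that differ in only one digit. In each step, the members of a line pool their packets and redistribute them.

Suppose the location of every packet already agrees with its destination in the first $t-1$ digits. Color each packet by the next digit of its destination. A block of machines sharing the first $t-1$ digits holds, on average, at most $s/b$ packets of each color per machine, because no machine is due more than $s$ packets. Evening out each color along each remaining direction brings every machine to at most this average plus $h$. A machine can then take all packets of its own color from its line in direction $t$, and it receives at most $s+bh$ of them. This corrects digit $t$. Proposition 3 gives the details.

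### 3.2 Grid lines and single-headed attention

The $b$ members of a line write their packets into $b$ disjoint slots of their value vectors. Uniform attention over the line returns the concatenation of their packets, scaled by $1/b$. Each member then sees the entire pool and keeps its share. This takes embedding dimension $O(bs+b^2)$; see Lemma 4.

**Comparison with the earlier proof.** The table shows what takes the place of each component.

| Component | Proof in [SFH+24] | This proof |
|---|---|---|
| Choosing routes | Packet scores and itineraries, computed by propagating sums up and down a tree | Two rules applied to the packets of a line |
| Bounding congestion | Six claims on ranges, gaps, memory, distances, recipients, and senders | Inequality (1) |
| Selecting senders | Input-dependent sparse averaging, imported from [SHT24] | A fixed quadratic score |
| Separating messages | Multiple hashing, imported from [SHT24] | One fixed slot per sender |
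| Input and output | Two further lemmas imported from [SHT24] | Lemma 4 again |

## 4 Conclusion

The simulation of MPC by transformers requires only that a token can read a fixed small group of tokens. The graph reasoning constructions that [SFH+24] derive from the simulation can therefore be realized with input-independent attention. Like the original, our theorem concerns representation with unrestricted MLPs and does not address learning. Both proofs use a number of layers per round that grows quadratically in $1/(\delta'-\delta)$, and we have not tried to optimize this dependence.

## A Theoretical preliminaries

We write $[k]=\{0,\dots,k-1\}$ and number tokens and machines from zero.

### A.1 Transformer models

Only the single-headed case of the model in [SFH+24] is needed.

**Definition 1.** A transformer in $\mathsf{Transformer}^{N,N'}_{m,1,L}$ acts on $T=N+N'$ tokens. The first $N$ carry the inputs $x_0,\dots,x_{N-1}$, and the rest are pause tokens with $x_i=0$. Its embeddings $y_i^\ell\in\mathbb R^m$ are $y_i^0=\phi^0(x_i,i)$ and, for $\ell=1,\dots,L$,

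$$
y_i^\ell=\phi^\ell\Big(\sum_{j\in[T]}\alpha^\ell_{ij}\,V_\ell^{\top}y_j^{\ell-1},\ i\Big),
\qquad
\alpha^\ell_{ij}=\frac{\exp\langle Q_\ell^{\top}y_i^{\ell-1},K_\ell^{\top}y_j^{\ell-1}\rangle}{\sum_{j'\in[T]}\exp\langle Q_\ell^{\top}y_i^{\ell-1},K_\ell^{\top}y_{j'}^{\ell-1}\rangle}.
$$

The output is $(\psi(y_i^L,i))_{i\in[N]}$. Here $Q_\ell,K_\ell,V_\ell\in\mathbb R^{m\times m}$, the MLPs $\phi^0,\dots,\phi^L,\psi$ are arbitrary functions, and all numbers are represented with $O(\log N)$ bits.

We say that a token *knows* a quantity after layer $\ell$ if that quantity is a fixed function of the token's two arguments to $\phi^\ell$. Since $\phi^\ell$ is arbitrary, a token can write any function of what it knows into its embedding, within the limits on dimension and precision.

### A.2 MPC protocols

**Definition 2.** A deterministic *$R$-round $(\gamma,\delta)$-MPC protocol* $\pi$ maps $n$ input words to $n$ output words, where a word is an element of $[2^p]$ with $p=\Theta(\log n)$. It uses $q=\Theta(n^{1+\gamma-\delta})$ machines with $s=O(n^\delta)$ words of memory each, where $qs\ge n$.

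- Input word $i$ starts in position $i \bmod s$ of machine $\lfloor i/s\rfloor$. All other memory is empty.
- In each round, every machine computes addressed messages from its memory, by an arbitrary function that may depend on the machine and the round. No machine sends or receives more than $s$ words. The messages a machine receives become its new memory.
- After round $R$, output word $i$ is in position $i\bmod s$ of machine $\lfloor i/s\rfloor$.

## B Multi-layer transformers and MPC protocols

**Theorem 2** (Formal version of Theorem 1; Theorem 8 of [SFH+24]). *Fix constants $0<\delta<\delta'<1$ and $\gamma>0$, and let $\pi$ be a deterministic $R$-round $(\gamma,\delta)$-MPC protocol on $n$ words. Some $f\in\mathsf{Transformer}^{n,N'}_{m,1,L}$ with*

$$
L=O(R),\qquad m=O(n^{\delta'}),\qquad N'=\max\big(0,\ O(n^{1+\gamma-\delta})-n\big)
$$

*satisfies $f(X)=\pi(X)$ for every input $X$.*

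### B.1 Proof of Theorem 2

We first define the one kind of communication that the routing uses.

**Definition 3.** A *line in direction $u\in\{1,\dots,h\}$* of the grid $[b]^h$ is a set of $b$ points that agree in all coordinates except the $u$th. The points hold *packets*, which are distinct integer tuples, each naming a destination in the grid. In a *line step* in direction $u$, every line in that direction pools its packets and redistributes them among its points, by a deterministic rule that sees only the pool.

The theorem follows from two statements, proved in Appendices B.2 and B.3.

**Proposition 3** (Line steps deliver all packets). *For all $b,h\ge1$, there is a fixed sequence of $h(h+3)/2$ line steps on $[b]^h$ with the following property. If every point starts with at most $s$ packets and is the destination of at most $s$ packets, then every packet ends at its destination, and no point holds more than $s+2bh$ packets after any step.*

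**Lemma 4** (One head reads a fixed group). *Fix a partition of $T$ tokens into groups of size at most $k$, and fix for each token one group that it will read. Suppose every token knows a record in $\{0,\dots,B\}^D$, where $B\ge1$. After one single-headed layer with any embedding dimension $m\ge kD+5$ and with $O(\log (TB))$-bit precision, every token can know the records of all members of the group it reads. The attention weights do not depend on the records.*

*Proof of Theorem 2.* Set

$$
\epsilon=\frac{\delta'-\delta}{2},\qquad h=\Big\lceil\frac{1+\gamma}{\epsilon}\Big\rceil,\qquad b=\lceil q^{1/h}\rceil,\qquad T=\max(n,b^h).
$$

Then $h$ is a constant, $b=O(n^\epsilon)$, and $q\le b^h\le 2^hq$. Identify the first $b^h$ of the $T$ tokens with the grid $[b]^h$ through their base-$b$ digits. Token $i<q$ plays the role of machine $i$.

Every layer is an application of Lemma 4 with $B=\max(T,s^2,2^p)=n^{O(1)}$, so the precision is $O(\log n)$ bits. Short or unspecified records are padded with zeros. A token for which we specify no group reads its own group and ignores the result.

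*Input.* Partition the tokens into consecutive runs of length $s$, the last possibly shorter, and let the record of token $j$ be $x_j$. Token $i<\lceil n/s\rceil$ reads run $i$. After this layer, which has $k=s$ and $D=1$, each token $i<q$ knows the initial memory of machine $i$.

*One round.* Suppose each token $i<q$ knows the memory of machine $i$ at the start of a round. It computes the machine's outgoing messages and turns each of their words into a packet

$$(\text{source},\ \text{index},\ \text{destination},\ \text{word}).$$

The index, an element of $[s^2]$, records which message contains the word and where. By Definition 2, these packets satisfy the hypothesis of Proposition 3.

We carry out each line step of that proposition with one layer. The groups are the lines in the direction of the step, together with singletons for tokens outside the grid, and every token reads its own group. The record of a token lists its packets, with all entries increased by one to distinguish them from padding. Thus $k=b$ and $D=4(s+2bh)$ suffice. After the layer, all members of a line know the pool, compute the same redistribution, and keep their own shares.

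After the last step, token $i<q$ holds exactly the packets addressed to machine $i$. It reassembles the messages from their sources and indices, and so knows the machine's new memory. We repeat this for all $R$ rounds.

*Output.* Take singleton groups, and let the record of token $j<\lceil n/s\rceil$ consist of the output words of machine $j$, so that $k=1$ and $D=s$. Token $i<n$ reads token $\lfloor i/s\rfloor$ and outputs entry $i\bmod s$ of its record.

The resulting transformer computes $\pi$, and its parameters are

$$
\begin{aligned}
L&=2+R\,h(h+3)/2=O(R),\\
m&=4b(s+2bh)+5=O(n^{\delta+\epsilon}+n^{2\epsilon})=O(n^{\delta'}),\\
N'&=\max(0,\,b^h-n)=\max\big(0,\ O(n^{1+\gamma-\delta})-n\big).\qquad\blacksquare
\end{aligned}
$$

The construction uses at most $h+2$ distinct attention matrices: one for each direction, one for the input, and one for the output. None depends on $X$. If $\gamma<\delta$, then $N'=0$ for all large $n$.

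### B.2 Proof of Proposition 3

The steps are arranged in phases $t=1,\dots,h$. We maintain the following invariant, which holds initially with $t=0$.

> $(I_t)$ The location of every packet agrees with its destination in the first $t$ coordinates, and every point holds at most $s+bh$ packets.

In phase $t$, the *color* of a packet is the $t$th coordinate of its destination. The phase applies two rules.

1. **Spread.** For $u=t,\dots,h$ in turn, every line in direction $u$ takes its packets of each color, in lexicographic order, and deals them cyclically to its $b$ points.
2. **Collect.** Every line in direction $t$ gives its packets of color $c$ to its point with $t$th coordinate $c$, for each $c\in[b]$.

Assume $(I_{t-1})$. Neither rule changes the first $t-1$ coordinates of a packet's location, and the collect step makes coordinate $t$ correct. It remains to bound the number of packets at each point.

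Let $g_c(x)$ be the number of packets of color $c$ at point $x$ when the phase begins. Let $A_u$ be the operator that replaces a function on the grid by its average over each line in direction $u$. This operator is linear and monotone, and it fixes constants. Dealing leaves each point with at most the line's average of each color, plus one. By induction on $u$, after the spread step in direction $u$,

$$
\#\{\text{packets of color } c \text{ at } x\}\ \le\ (A_u\cdots A_t\,g_c)(x)+(u-t+1). \tag{1}
$$

Sum (1) over the $b$ colors. Since $\sum_c g_c\le s+bh$ everywhere and $u-t+1\le h$, no point holds more than $s+2bh$ packets after any spread step.

Now take $u=h$. The quantity $(A_h\cdots A_t\,g_c)(x)$ is the mean of $g_c$ over the $b^{h-t+1}$ points that begin with $(x_1,\dots,x_{t-1})$. By $(I_{t-1})$, every packet of color $c$ at these points is addressed to one of the $b^{h-t}$ points that begin with $(x_1,\dots,x_{t-1},c)$. There are at most $s\,b^{h-t}$ such packets, so the mean is at most $s/b$.

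Hence, by (1), every point holds at most $s/b+h$ packets of each color when spreading ends. The collect step gives each point the packets of one color from $b$ points, which number at most $b(s/b+h)=s+bh$. This proves $(I_t)$.

Finally, $(I_h)$ says that every packet is at its destination. The number of line steps is $\sum_{t=1}^h(h-t+2)=h(h+3)/2$. $\blacksquare$

### B.3 Proof of Lemma 4

Number the groups by distinct elements of $[T]$. Let $w_i$ be the number of the group that contains token $i$, and let $r_i$ be the number of the group it reads. Let $v_i\in\{0,\dots,B\}^{kD}$ consist of $k$ slots of length $D$. The slot given by the rank of $i$ within its own group holds the record of $i$, and the other slots are zero. For any group $G$, the sum $\sigma_G=\sum_{j\in G}v_j$ is the concatenation of the records in $G$, so it suffices to recover this sum.

The preceding MLP writes the embedding $(v_i,1,r_i,r_i^2,w_i,w_i^2)$, padded with zeros to length $m$. Put $\beta=\lceil\ln(8TB)\rceil$. Choose the linear maps $Q,K,V$ so that, up to zero padding, token $i$ has

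$$
\text{query } \beta\,(r_i^2,\ r_i,\ 1),\qquad \text{key } (-1,\ 2w_i,\ -w_i^2),\qquad \text{value } v_i .
$$

Token $i$ then gives token $j$ the score $-\beta(r_i-w_j)^2$, which does not depend on the records.

Fix $i$, and let $G$ be the group it reads. The exponentiated score $a_j=e^{-\beta(r_i-w_j)^2}$ equals $1$ for $j\in G$ and is at most $e^{-\beta}$ otherwise. The attention output is $z=\sum_j a_jv_j/Z$, where $Z=\sum_j a_j\ge1$. We have

$$
\|Zz-\sigma_G\|_\infty\le TBe^{-\beta},\qquad 0\le Z-|G|\le Te^{-\beta},\qquad \|z\|_\infty\le B,
$$

and therefore

$$
\big\|\,|G|\,z-\sigma_G\big\|_\infty\le 2TBe^{-\beta}\le\tfrac14 .
$$

The size $|G|$ is determined by $i$, and $\sigma_G$ is an integer vector. The next MLP thus recovers $\sigma_G$ exactly by rounding $|G|\,z$.

It remains to check the precision. All embeddings, matrix entries, and scores are integers of $O(\log(TB))$ bits. Since $0\le a_j\le1$ and $Z\ge1$, arithmetic with $O(\log(TB))$ bits gives each weight $a_j/Z$ to within $1/(8T^2B)$. These errors change each coordinate of $|G|\,z$ by at most $1/8$. The total error stays below $1/2$, so rounding still returns $\sigma_G$. $\blacksquare$
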